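\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GL}{G_{\LL}}
\newcommand{\Dq}{\mathcal{D}_q}
\newcommand{\Nin}{\mathcal{N}_i^{\rm in}}
\newcommand{\ind}{\mathbf{1}_{\{q\in\LL\}}}

\title{A Short Proof of Trust Learning Over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the protocol of Akg\"un, Day{\i}, Gil and Nedi\'c for identifying the malicious agents in a directed network. Suppose that the legitimate agents form a strongly connected subgraph, that each malicious agent is observed by one of them, and that the trust observations on each link are bounded, independent over time and biased toward the truth by a fixed amount. Their main theorem says that all opinions of legitimate agents then converge almost surely to the correct values. We give a short, self-contained proof under the same assumptions. It examines one agent: among those with the largest limiting error, the one nearest to a direct observer. No matrices, Markov chains or contraction estimates are needed. Convergence in mean and correct classification in finite time follow at once, and a separate induction gives an explicit rate.
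\end{abstract}

\section{Introduction}

An agent in a directed network may send data to agents from which it never hears. Physical measurements can give it noisy evidence about the legitimacy of its in-neighbors \cite{gil,yemini}, but for everyone else it depends on reports, some of which come from adversaries. Akg\"un, Day{\i}, Gil and Nedi\'c \cite{akgun} proposed that each agent judge its in-neighbors from its own evidence, and judge all other agents by averaging the opinions of the in-neighbors it trusts. They proved that the opinions converge almost surely to the truth, provided that the legitimate agents are strongly connected, each malicious agent is observed by one of them, and the evidence is bounded, independent over time and correct on average. The protocol has since been used in resilient distributed optimization \cite{dayi}. \textbf{\emph{Our aim is to prove this convergence theorem, with no added hypothesis, directly from a single step of the update rule.}}

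After a finite random time the protocol becomes an averaging iteration in which the direct observers of an agent hold the correct value. The work lies in showing that this value spreads to everyone else. The proof in \cite{akgun} puts the iteration in block matrix form, relates the digraph of one block to the reversed network, and shows that the block is weakly chained substochastic. It then invokes a criterion of Azimzadeh \cite[Corollary 2.6]{azimzadeh}, which rests on an analysis of walks and row sums in matrix powers. Two classical arguments could replace that criterion. The first, from absorbing Markov chains \cite{kemeny}, expresses the error through matrix powers, bounds the weight of paths to the observers from below over a common horizon, and iterates over blocks of time; it appears in the finite-time analysis of \cite{akgun}. The second applies a maximum principle to an eigenvector (see \cite[Lemma 3.1]{javaheri} for the undirected case), and then needs the theorem that the powers of a matrix of spectral radius below one tend to zero. Related general results concern averaging with stubborn agents \cite[Section 3.6]{tutorial} and averaging inequalities \cite{rai}.

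In this work we apply the maximum principle to the upper limits of the errors themselves. Time disappears from the problem, so the update rule never has to be iterated and no spectral theory is needed. Both ingredients are old. The discrete maximum principle is textbook material \cite{doyle}. Passing to an upper limit and then using a comparison principle is the method of Barles and Souganidis \cite{barles} for monotone numerical schemes. The preliminary fact that agents eventually classify their in-neighbors correctly is due to Yemini, Nedi\'c, Goldsmith and Gil \cite[Proposition 1]{yemini}, and we reprove it.

Our contributions, all under the assumptions of \cite{akgun}, are the following: i) we give a one-paragraph proof that the correct value spreads, which yields the almost sure convergence theorem \cite[Theorem 2]{akgun} and its two consequences \cite[Theorem 3 and Corollary 4]{akgun}; ii) we derive an explicit rate and a tail bound on the learning time, again without matrices. The first part does not depend on the second.

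\section{Problem Formulation}

We use the model of \cite{akgun}. The agents are the vertices of a finite directed graph $G=(V,E)$ with a self-loop at every vertex. An edge $(j,i)$ means that $j$ transmits to $i$ at each time $t=0,1,2,\dots$, and we then say that $i$ \emph{observes} $j$. The in-neighborhood of $i$ is $\Nin=\{j\mid (j,i)\in E\}$. The set $V$ is partitioned into a non-empty set $\LL$ of \emph{legitimate} agents, which follow the protocol, and a set $\MM$ of \emph{malicious} agents, which need not. The partition is fixed, and the legitimate agents do not know it.

\begin{definition}[Stochastic Observation of Trust]
At time $t$, an agent $i\in\LL$ obtains a random variable $\alpha_{ij}(t)\in[0,1]$ for each $j\in\Nin\setminus\{i\}$, called its observation of trust in $j$.
\end{definition}

\begin{definition}[Opinion of Trust]
At time $t$, an agent $i$ reports a number $o_{iq}(t)\in[0,1]$ for each $q\in V$, called its opinion of $q$. It classifies $q$ as legitimate exactly when $o_{iq}(t)\ge 1/2$.
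\end{definition}

\begin{assumption}[Connectivity of Network]\label{as:graph}
\leavevmode
\begin{enumerate}
\item The set $\LL$ induces a strongly connected subgraph $\GL$ of $G$.
\item Every malicious agent is observed by some legitimate agent.
\end{enumerate}
\end{assumption}

\begin{assumption}[Trust Observations]\label{as:obs}
There are constants $E_{\MM}<0<E_{\LL}$ such that, for all $i\in\LL$ and $j\in\Nin\setminus\{i\}$:
\begin{enumerate}
\item For every $t$, the number $\mathbb{E}[\alpha_{ij}(t)]-1/2$ equals $E_{\LL}$ if $j\in\LL$, and $E_{\MM}$ if $j\in\MM$.
\item The variables $\alpha_{ij}(0),\alpha_{ij}(1),\dots$ are independent.
\end{enumerate}
\end{assumption}

The observations need not be identically distributed, and different links may be dependent.

\begin{problem}
Under Assumptions \ref{as:graph} and \ref{as:obs}, show that the protocol below almost surely drives each legitimate agent's opinion of $q$ to $1$ when $q\in\LL$ and to $0$ when $q\in\MM$.
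\end{problem}

\section{Learning Protocol}

In the protocol of \cite{akgun}, each $i\in\LL$ sets $\beta_{ii}(t)=1$ and keeps the running sums
\[
\beta_{ij}(t)=\sum_{k=0}^{t}\bigl(\alpha_{ij}(k)-1/2\bigr),\qquad j\in\Nin\setminus\{i\}.
\]
Its trusted in-neighbors form the set $\Nin(t)=\{j\in\Nin\mid\beta_{ij}(t)\ge0\}$, which always contains $i$. For $t\ge1$ it computes
\begin{equation}\label{eq:protocol}
o_{iq}(t)=
\begin{cases}
1 & \text{if } q\in\Nin(t),\\
0 & \text{if } q\in\Nin\setminus\Nin(t),\\[2pt]
\displaystyle\frac{1}{|\Nin(t)|}\sum_{j\in\Nin(t)}o_{jq}(t-1) & \text{if } q\notin\Nin.
\end{cases}
\end{equation}
The initial opinions, and all opinions reported by malicious agents, are arbitrary random variables in $[0,1]$. They may depend on the observations in any way.

\section{Analysis}

We first check that each legitimate agent eventually trusts exactly its legitimate in-neighbors. The rest of the convergence proof is deterministic.

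\subsection{Notation}

For $i\in\LL$, write $\LL_i=\Nin\cap\LL$. Once an agent $q\in V$ is fixed, let $\ind$ be $1$ if $q\in\LL$ and $0$ otherwise, and let
\[
e_i(t)=\bigl|o_{iq}(t)-\ind\bigr|\in[0,1]
\]
be the error of $i\in\LL$ about $q$. Let $\Dq=\{i\in\LL\mid q\in\Nin\}$ be the set of legitimate observers of $q$, and let $r_i$ be the length of a shortest directed path in $\GL$ from $\Dq$ to $i$.

The set $\Dq$ is non-empty, by the self-loop if $q\in\LL$ and by Assumption \ref{as:graph}.2 if $q\in\MM$. Hence every $r_i$ is finite by Assumption \ref{as:graph}.1. If $i\notin\Dq$, the predecessor of $i$ on a shortest path is an agent $k\in\LL_i$ with $r_k=r_i-1$.

\subsection{Learning Trustworthiness}

\begin{lemma}\label{lem:local}
Under Assumption \ref{as:obs}, there is almost surely a finite time $T_f\ge1$ such that $\Nin(t)=\LL_i$ for all $i\in\LL$ and all $t\ge T_f$.
\end{lemma}

\begin{proof}
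Let $i\in\LL$ and $j\in\Nin\setminus\{i\}$. By the strong law of large numbers for uniformly bounded independent variables,\footnote{Here is Cantelli's classical proof. Let $S_n$ be the sum of the first $n$ terms of an independent sequence with mean zero and values in $[-1,1]$. In the expansion of $\mathbb{E}[S_n^4]$, every term in which some index occurs exactly once vanishes, so $\mathbb{E}[S_n^4]\le3n^2$. Thus $\sum_n(S_n/n)^4$ has finite expectation, and $S_n/n\to0$ almost surely. We apply this to the variables $\alpha_{ij}(k)-\mathbb{E}[\alpha_{ij}(k)]$.} $\beta_{ij}(t)/(t+1)$ converges almost surely to $E_{\LL}>0$ if $j\in\LL$, and to $E_{\MM}<0$ if $j\in\MM$. So each of these finitely many sums eventually has the correct sign.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Almost sure convergence; {\cite[Theorem 2]{akgun}}]\label{thm:main}
Under Assumptions \ref{as:graph} and \ref{as:obs}, almost surely $o_{iq}(t)\to\ind$ as $t\to\infty$ for all $i\in\LL$ and $q\in V$.
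\end{theorem}

\begin{proof}
Fix an outcome for which Lemma \ref{lem:local} provides $T_f$, and fix $q$. For $t\ge T_f$, rule \eqref{eq:protocol} gives
\begin{equation}\label{eq:error}
e_i(t)=0\quad\text{if } i\in\Dq,
\qquad\quad
e_i(t)\le\frac{1}{|\LL_i|}\sum_{j\in\LL_i}e_j(t-1)\quad\text{if } i\in\LL\setminus\Dq.
\end{equation}
Put $x_j=\limsup_{t\to\infty}e_j(t)$ and $m=\max_{j\in\LL}x_j$. Among the agents with $x_i=m$, choose one with the least $r_i$. If $i\notin\Dq$, then some $k\in\LL_i$ has $r_k<r_i$, and therefore $x_k<m$. Since $\limsup$ is subadditive, \eqref{eq:error} yields the contradiction
\[
m=x_i\le\frac{1}{|\LL_i|}\sum_{j\in\LL_i}x_j<m.
\]
Hence $i\in\Dq$, so $m=x_i=0$ and every error tends to zero.
\end{proof}

\begin{corollary}[Convergence in mean; {\cite[Theorem 3]{akgun}}]
Under Assumptions \ref{as:graph} and \ref{as:obs}, for every $q\in V$ and $p\ge1$, the vector $e(t)=(e_i(t))_{i\in\LL}$ satisfies $\mathbb{E}\bigl[\|e(t)\|_2^p\bigr]\to0$.
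\end{corollary}

\begin{proof}
We have $\|e(t)\|_2^p\le|\LL|^{p/2}$, so Theorem \ref{thm:main} and bounded convergence apply.
\end{proof}

\begin{corollary}[Correct classification; {\cite[Corollary 4]{akgun}}]\label{cor:class}
Under Assumptions \ref{as:graph} and \ref{as:obs}, there is almost surely a finite time $T_{\max}$ from which on every legitimate agent classifies every agent correctly.
\end{corollary}

\begin{proof}
There are finitely many pairs $(i,q)$, and by Theorem \ref{thm:main} the error of each eventually stays below $1/2$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses Assumption \ref{as:graph} only to make each $r_i$ finite. For a given $q$, it is therefore enough that every legitimate agent be reachable from $\Dq$ in $\GL$. The bound $e_i(t)\le1$ is used only to make $m$ finite. Theorem \ref{thm:main} thus also holds if malicious agents report arbitrary real numbers, since by \eqref{eq:error} the quantity $\max_{i\in\LL}e_i(t)$ does not increase after $T_f$.
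\end{remark}

\subsection{Finite-Time Analysis}

The proof above gives no rate. To obtain one, we compare the errors with an explicit function of $r_i$. Weights of this kind are familiar from contraction estimates for Markov decision problems \cite{tseng}. From now on, $T_f$ and $T_{\max}$ are the least times with the properties in Lemma \ref{lem:local} and Corollary \ref{cor:class}. Let $\ell$ be the diameter of $\GL$, and put
\[
d=\max\Bigl\{2,\ \max_{i\in\LL}|\LL_i|\Bigr\},\qquad \rho=1-\tfrac12d^{-\ell}.
\]

\begin{lemma}\label{lem:rate}
Under Assumptions \ref{as:graph} and \ref{as:obs}, almost surely $e_i(t)\le2\rho^{\,t-T_f}$ for all $q\in V$, $i\in\LL$ and $t\ge T_f$. Consequently $T_{\max}\le T_f+3d^{\ell}$.
\end{lemma}

\begin{proof}
Fix $q$ and put $v_i=1-d^{-r_i}$. Then $v_i=0$ on $\Dq$, and $1/2\le v_i\le1$ on $\LL\setminus\Dq$. For $i\notin\Dq$, the set $\LL_i$ contains both $i$ and an agent $k$ with $r_k=r_i-1$, so its size $n$ satisfies $2\le n\le d$. Separating the term of $k$ and using $r_j\le\ell$ for the others, we get
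\[
\frac1n\sum_{j\in\LL_i}v_j
\;\le\;1-\frac{d^{\,1-r_i}}{n}-\frac{n-1}{n}\,d^{-\ell}
\;\le\;v_i-\tfrac12d^{-\ell}
\;\le\;\rho\,v_i .
\]
The inequalities $e_i(t)\le2v_i\rho^{\,t-T_f}$, $i\in\LL$, hold at $t=T_f$. By \eqref{eq:error} and the last display, they pass from each time to the next. Finally, if $t\ge T_f+3d^{\ell}$, then $2\rho^{\,t-T_f}\le2\exp(-3/2)<1/2$.
\end{proof}

To bound $T_f$ we use Hoeffding's inequality \cite{hoeffding}, in the manner of \cite{yemini,yeminiopt}. It states that if $S$ is a sum of $n$ independent variables in $[0,1]$ and $\varepsilon>0$, then each of the events $S-\mathbb{E}[S]\ge n\varepsilon$ and $S-\mathbb{E}[S]\le-n\varepsilon$ has probability at most $\exp(-2n\varepsilon^2)$. Among the edges $(j,i)$ with $i\in\LL$ and $j\ne i$, let $D_{\LL}$ count those with $j\in\LL$, and let $D_{\MM}$ count those with $j\in\MM$.

\begin{proposition}
Under Assumptions \ref{as:graph} and \ref{as:obs}, for every integer $t\ge1$,
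\[
\Pr\bigl(T_{\max}>t+3d^{\ell}\bigr)\le
D_{\LL}\frac{\exp(-2(t+1)E_{\LL}^2)}{1-\exp(-2E_{\LL}^2)}
+D_{\MM}\frac{\exp(-2(t+1)E_{\MM}^2)}{1-\exp(-2E_{\MM}^2)}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:rate}, the left side is at most $\Pr(T_f>t)$. If $T_f>t$, then at some time $k\ge t$ one of the edges just counted has $\beta_{ij}(k)<0$ with $j\in\LL$, or $\beta_{ij}(k)\ge0$ with $j\in\MM$. For a given edge and time, these events have probability at most $\exp(-2(k+1)E_{\LL}^2)$ and $\exp(-2(k+1)E_{\MM}^2)$, respectively. Sum over the edges and over $k\ge t$.
\end{proof}

\begin{remark}
These estimates differ from those of \cite[Section 4.5]{akgun}, which are stated in terms of the largest in-degree of a legitimate agent and the diameter of the communication graph. In a bound of this kind the diameter must be measured in $\GL$, not in $G$. To see this, let $\GL$ be the cycle $1\to2\to\dots\to n\to1$ with self-loops. Add a malicious agent $q$ with an edge to agent $1$, and a second malicious agent joined to everyone in both directions. Then $G$ has diameter at most $2$, and legitimate agents have in-degree at most $4$. Take $\alpha_{ij}(t)=\mathbf{1}_{\{j\in\LL\}}$ and all initial opinions equal to $1$. Then $T_f=1$, but induction on $t$ gives $o_{iq}(t)=1$ for $t<i$. Hence $T_{\max}\ge n$.
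\end{remark}

\section{Conclusion}

Under its original assumptions, the convergence theorem of \cite{akgun} follows from two facts. The law of large numbers eventually removes the malicious agents from every average. After that, the largest limiting error must be attained at a direct observer, where it is zero. Degrees and diameters enter only when one asks for a rate.

\end{document}
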